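# A TARDOS-TYPE SCHEME FOR ROW SUFFICIENT BOX LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

### Abstract

Wang showed that box linear complementarity problems (BLCPs) with row sufficient matrices can be processed by principal pivoting. This paper extends Tardos's theorem on linear programs to these problems, whose solution sets need not be convex. Let the constraint matrix be $M+D$, with $M$ integral and row sufficient and $D$ any nonnegative rational diagonal matrix of order $n$. A deterministic scheme reduces the BLCP to $O(n^3)$ $P$-matrix linear complementarity problems. Their lengths, and the number of arithmetic operations, are polynomial in the length of $M$ alone, whatever $D$, the constant vector and the box may be. With a suitable solver for these short problems, the whole computation takes a number of operations polynomial in $n$ and the largest absolute minor of $M$. In particular, it is strongly polynomial when $M$ is also totally unimodular.

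**Keywords** Box linear complementarity problem, Row sufficient, Strongly polynomial algorithm, Proximity

**2020 MR Subject Classification** 90C33, 90C60, 90C20

## §1. Introduction

Tardos [17] proved that a linear program can be solved in a number of arithmetic operations polynomial in the length of its constraint matrix. Granot and Skorin-Kapov [8] carried this over to separable convex quadratic programs, with a bound that also depends on the quadratic coefficients. That dependence was removed by Végh [19] for network flows, and recently by Cui, Li and Miao [4] for all integral constraint matrices. A strongly polynomial algorithm for general linear programs has also been announced [14]; it is not used here. All these results concern convex optimization.

Wang [20] treated convex quadratic programs with bounded variables as a special case of the following problem, the BLCP. Find $x$ satisfying

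$$
y=Ax+q,\qquad a\le x\le b,\qquad y_i>0\Rightarrow x_i=a_i,\qquad y_i<0\Rightarrow x_i=b_i,
$$

where $a_i=-\infty$ and $b_i=+\infty$ are allowed. His pivoting scheme requires only that $A$ be *row sufficient* [3]: if $u_i(A^\top u)_i\le0$ for all $i$, then all these products vanish. He proves finiteness under nondegeneracy, and gives no polynomial bound.

The known interior point bounds [6, 10, 12] are polynomial in the length of all the data and in the *handicap* of $A$, or its best value under positive row scalings. The handicap is the least $\kappa\ge0$ such that

$$
\sum_i\varphi\big(x_i(Ax)_i\big)\ge0\quad\text{for all }x,\qquad \varphi(t)=t+4\kappa\max(t,0). \tag{1.1}
$$

It is finite only if both $A$ and $A^\top$ are row sufficient [18], so these bounds do not cover Wang's class. For example, the irreducible matrix with rows $(1,1,1)$, $(1,1,1)$, $(0,-1,1)$ is row sufficient, but $x=(4,-3,-1)^\top$ shows that its handicap is infinite under every row scaling.

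We prove a theorem of Tardos's type for the whole row sufficient class. Let $A=M+D$, where $M$ is integral and row sufficient, $D$ is nonnegative diagonal, and all finite data are rational. Write $\langle M\rangle$ for the binary length of $M$, and $\Delta(M)$ for the maximum of $1$ and the absolute values of its minors. The two main results are these.

- In $\mathrm{poly}(\langle M\rangle)$ operations, the BLCP reduces to $O(n^3)$ linear complementarity problems (LCPs) with $P$-matrices, each of length $\mathrm{poly}(\langle M\rangle)$ (Theorem 3.1). Hence any polynomial algorithm for $P$-matrix LCPs would give Tardos's bound for all these BLCPs.
- Unconditionally, the BLCP can be solved in $\mathrm{poly}(\langle M\rangle,\chi(M))$ operations, where $\chi(M)\le\Delta(M)$ is a condition number defined in §2 (Theorem 4.1).

Both extend to arbitrary polygonal kilter diagrams. For positive semi-definite $M$, symmetric or not, $\mathrm{poly}(\langle M\rangle)$ operations suffice; this includes the optimality conditions of the programs in [4]. We do not obtain a polynomial algorithm for all row sufficient matrices, since $\chi(M)$ can be exponential in $\langle M\rangle$.

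The main obstacle is $D$. The rounding of Frank and Tardos [7] preserves the signs of linear forms, whereas the signs in a dictionary depend on products of the entries of $D$. We therefore replace each term $d_ix_i$, in the proof only, by a staircase with exponentially many steps. This makes the relevant conditions linear in the data, and row sufficiency keeps the resulting error small. Piecewise constant approximation combined with proximity comes from Hochbaum and Shanthikumar [9]. Determining one variable at a time follows [17, 19].

An *operation* is an addition, subtraction, multiplication, division or comparison, and rationals are given as pairs of integers. Each operation bound below includes the assertion that all numbers have length polynomial in that bound and the input length. Determinants and linear systems are computed in this way by Gaussian elimination [5]. We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, and $t^\pm=\max(\pm t,0)$. The following known facts are required.

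**Property 1.1** ([2, §§3.3, 4.1]). *A matrix $A$ is a $P$-matrix (all principal minors are positive) iff $u_i(A^\top u)_i\le0$ for all $i$ implies $u=0$. Its principal Schur complements are then $P$-matrices, and the LCP $x\ge0$, $y=Ax+q\ge0$, $x^\top y=0$ has a unique solution for every $q$.*

**Property 1.2** ([15]). *Every vector $w$ of a real subspace is a sum of elementary vectors of the subspace (nonzero vectors of minimal support), each of which has the sign of $w$ wherever it is nonzero.*

**Property 1.3** ([11]). *Given $w\in\mathbb Q^m$ and a rational $0<\varepsilon<1$, one can find in polynomial time $v\in\mathbb Z^m$ and an integer $1\le\nu\le2^{m^2}\varepsilon^{-m}$ with $\|\nu w-v\|\le\varepsilon$.*

## §2. The Row Handicap

For real $s,t$ put $s\wedge t=\operatorname{sgn}(st)\min(|s|,|t|)$. For $u\in\mathbb R^n$ and $v=M^\top u$ put $\pi(u)=\sum_i(u_i\wedge v_i)^+$. The *row handicap* $\chi(M)$ is the least $\chi\ge1$ such that

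$$
(u_k\wedge v_k)^-\le\chi\,\pi(u)\qquad\text{for all }u\text{ and }k,
$$

and is infinite if there is no such number.

**Lemma 2.1.** *$\chi(M)$ is finite iff $M$ is row sufficient. If $M$ is integral and row sufficient, then $\chi(M)\le\Delta(M)$.*

**Proof.** Let $\chi(M)$ be finite. If all $u_iv_i\le0$, then $\pi(u)=0$, so no product is negative.

Conversely, let $M$ be row sufficient. Let $\theta$ be the largest ratio of the moduli of two nonzero entries of an elementary vector of the subspace $\{(u,M^\top u)\}$. It is finite, and for integral $M$ Cramer's rule gives $\theta\le\Delta(M)$.

Given $(u,v)$, mark for each $i$ with $u_iv_i>0$ one of the coordinates $u_i,v_i$ having the smaller modulus. Decompose $(u,v)$ by Property 1.2. Let $(u',v')$ be the sum of the summands that are nonzero at some marked coordinate, and $(u'',v'')$ the sum of the others. There is no cancellation, and the marked moduli add up to $\pi(u)$. Hence $\|(u',v')\|\le\theta\pi(u)$.

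We have $u''_iv''_i\le0$ for all $i$, so all these products vanish. Thus for each $k$ either $u_k=u'_k$ or $v_k=v'_k$, and $\min(|u_k|,|v_k|)\le\theta\pi(u)$. ∎

A *bordering* of $M$ is a matrix $\begin{pmatrix}M&E\\-E^\top&0\end{pmatrix}$ in which each column of $E$ is a unit vector or its negative.

**Lemma 2.2.** *Adding a nonnegative diagonal matrix, taking a principal submatrix, or taking a principal Schur complement does not increase $\chi$. Bordering increases it by at most $1$.*

**Proof.** The first claim follows from $u_i\wedge(v_i+d_iu_i)\ge u_i\wedge v_i$. For a submatrix, extend $u$ by zeros. For a Schur complement, extend $u$ so that $M^\top u$ vanishes on the eliminated indices. In both cases the added terms are zero and the others are unchanged.

The transpose of a bordering sends $(u,s)$ to $(v-Es,E^\top u)$. Group the index $i$ with the columns $\pm e_i$ of $E$. The terms of this group have the form $u_i\wedge t_0,\dots,u_i\wedge t_r$ with $\sum_jt_j=v_i$. Let $\pi'$ be the sum of the positive terms over all groups. The function $g(t)=(u_i\wedge t)^+$ is subadditive. Hence $\pi(u)\le\pi'$, and

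$$
(u_i\wedge t_j)^-=g(-t_j)\le g(-v_i)+\sum_{l\ne j}g(t_l)\le(\chi(M)+1)\pi'. \qquad\blacksquare
$$

**Lemma 2.3.** *Let $M$ be row sufficient. Then $M+D$ is a $P$-matrix for every positive diagonal $D$. If $\Lambda,D\le I$ are positive diagonal and $\Lambda+D\ge I$, then*

$$
\|(M\Lambda+D)^{-1}D\|\le n\chi(M).
$$

**Proof.** If $u_i(v_i+d_iu_i)\le0$ for all $i$, then all $u_iv_i$ vanish, and so $u=0$. Property 1.1 gives the first claim. In particular $M\Lambda+D=(M+D\Lambda^{-1})\Lambda$ is invertible.

Let $u^\top$ be row $i$ of its inverse. Then $\lambda_kv_k+d_ku_k$ is $1$ for $k=i$ and $0$ otherwise. For $k\ne i$ this gives $u_kv_k\le0$ and

$$
d_k|u_k|=\lambda_k|v_k|\le(u_k\wedge v_k)^-\le\chi(M)\pi(u).
$$

Row sufficiency forces $u_iv_i\ge0$, so $\lambda_i|v_i|+d_i|u_i|=1$. Therefore $d_i|u_i|\le1$ and $\pi(u)=\min(|u_i|,|v_i|)\le1$. Summing over $k$ proves the bound. ∎

Partition the indices into $F$ and $U$. The *mixed problem* $(A,q,F)$ is

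$$
y=Ax+q,\qquad y_F=0,\qquad x_U\ge0,\quad y_U\ge0,\quad x_U^\top y_U=0 .
$$

If $A$ is a $P$-matrix, eliminating $x_F$ turns it into a $P$-matrix LCP, so it has a unique solution.

**Lemma 2.4 (Proximity).** *Let $M$ be row sufficient and $D\le I$ positive diagonal. If $x$ solves $(M+D,q,F)$ and $x'$ solves $(M+D,q+D\delta,F)$, then $\|x-x'\|\le n\chi(M)\|\delta\|$.*

**Proof.** Put $w=x-x'$ and let $B$ be its support. Complementarity gives $w_i(y_i-y'_i)\le0$ for all $i$. Thus $(y-y')_B=-Zw_B$ for a nonnegative diagonal $Z$, and

$$
(M_{BB}+Z+D_{BB})w_B=D_{BB}\delta_B .
$$

By Lemma 2.2, $\chi(M_{BB}+Z)\le\chi(M)$. Apply Lemma 2.3 with $\Lambda=I$. ∎

**Remark 2.1.** Lemma 2.3 is a one-sided relative of the Dikin–Stewart–Todd bound for scaled projections (see [16]) and of the norm formula for the handicap in [12]. A decomposition without cancellation is also used in [6] to bound the handicap. Nonnegative principal minors would not suffice here: for $M=\begin{pmatrix}0&1\\0&0\end{pmatrix}$, the matrix $(M+D)^{-1}D$ has the entry $-1/d_1$.

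## §3. The Scheme

Call $w,\bar w\in\mathbb Q^m$ *$H$-equivalent* if $\alpha^\top w$ and $\alpha^\top\bar w$ have the same sign for all $\alpha\in\mathbb Z^m$ with $\|\alpha\|_1\le H$. The following "shortening" procedure is that of Frank and Tardos [7]. We recall it because its intermediate results are also needed.

Given $w$ and an integer $H\ge2$, put $Q=Q(m,H)=2^{m^2}(4H)^m$ and $r_1=w$. While $r_j\ne0$, round $r_j/\|r_j\|$ by bisection to within $1/(4HQ)$, and apply Property 1.3 to the result with $\varepsilon=1/(4H)$. This gives an integer $1\le\nu_j\le Q$ and an integral $v_j$ with

$$
\big\|\nu_jr_j/\|r_j\|-v_j\big\|\le1/(2H).
$$

Put $\mu_j=\|r_j\|/\nu_j$ and $r_{j+1}=r_j-\mu_jv_j$. After the last round $k$, output the *levels* $\mu_1,\dots,\mu_k$ and the vector $\bar w=\sum_j(2HQ)^{k-j}v_j$.

**Lemma 3.1.** *The procedure has $k\le m$ rounds and takes $\mathrm{poly}(m,\log H)$ operations. The vector $\bar w$ has length $\mathrm{poly}(m,\log H)$ and is $H$-equivalent to $w$. If $\alpha$ is integral, $\|\alpha\|_1\le H$ and $\alpha^\top w\ne0$, then $\mu_j/2\le|\alpha^\top w|\le2HQ\mu_j$ for some $j$.*

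**Proof.** Zero entries of $r_j$ stay zero, and an entry of largest modulus becomes zero. So $k\le m$. Also $\|v_j\|\le Q$, and the entries of each $r_j$ are linear forms in $w$ whose coefficients have length $\mathrm{poly}(m,\log H)$. This proves the claims on operations and lengths.

If all $\alpha^\top v_j$ vanish, so do $\alpha^\top w$ and $\alpha^\top\bar w$. Otherwise take the first $j$ with $\alpha^\top v_j\ne0$. Then

$$
\alpha^\top w=\mu_j\alpha^\top v_j+\alpha^\top r_{j+1},\qquad 1\le|\alpha^\top v_j|\le HQ,\qquad|\alpha^\top r_{j+1}|\le\mu_j/2 .
$$

This gives the estimate, and shows that $\alpha^\top w$ has the sign of $\alpha^\top v_j$. So does $\alpha^\top\bar w$, since $HQ\sum_{l\ge1}(2HQ)^{-l}<1$. ∎

The scheme for the BLCP with matrix $M+D$ now runs as follows.

**Step 0 (The Initial Step):**

**0.1.** Place every original index in $F$, and border $M$ with the following new variables.

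- For each finite $a_i$, add a variable in $U$ with column $-e_i$ and row $x_i-a_i$.
- For each finite $b_i$, add a variable in $U$ with column $e_i$ and row $b_i-x_i$.
- For each $d_i>1$, add a variable $s$ in $F$ with column $e_i$ and row $s/d_i-x_i$. Then remove the term $d_ix_i$ from row $i$.

The first two kinds are multipliers for the bounds, and the third equals $d_ix_i$. The result is therefore an equivalent mixed problem of order at most $4n$. From now on $n,M,D,q$ denote its data. The new $M$ is a bordering of the old one, and $0\le d_i\le1$ for all $i$.

**0.2.** Let $\gamma$ be the product of the denominators in $D$ and $q$. Let $T$ be the maximum of $1$ and the moduli of the entries of $\gamma(M+D)$, $\gamma(I-D)$ and $\gamma q$. Put

$$
D_\varepsilon=D+\varepsilon(I-D),\qquad\varepsilon_0=\tfrac12(2nT)^{-n}.
$$

Save the present problem, and replace $D$ by $D_{\varepsilon_0}$.

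**0.3.** Fix, once and for all,

$$
\Delta=\big(n\max(1,\max|m_{ij}|)\big)^n,\qquad C=(n+1)\Delta,
$$
$$
R=12C^3Q(n,C),\qquad K=8C^3,\qquad H=CK(R+2).
$$

**Step 1 (The Centering Step):**

Let $A=M+D$. Let the diagonal matrix $D'$ agree with $D$ on $F$ and with $I$ on $U$. Compute

$$
x^\circ=-(M+D')^{-1}q,\qquad p_F=x^\circ_F,\quad p_U=0,\qquad q'=q+Ap .
$$

If $q'_F=0$ and $q'_U\ge0$, then $p$ solves the current problem; go to Step 3.

**Step 2 (The Major Step):**

Shorten $q'$ with parameter $C$ to obtain its levels $\mu_j$. Put $d_0=1$. For each number $t=\mu_j/(2Cd_i)$, where $i$ is $0$ or a current index, do the following.

**2.1.** Shorten $(q'/t,d,1)$ with parameter $H$, where $d$ is the diagonal of $D$. Divide the output by its last entry, and call the result $(\bar q,\bar d,1)$. Equivalence ensures that this entry is positive and that $0<\bar d_i\le1$. Find the solution $\bar x$ of the *short problem* $(M+\bar D,\bar q,F)$, and put $\hat y=A\bar x+q'/t$.

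**2.2.** If $\|\bar x\|>R+1$, pass to the next $t$. If $\bar x_k\ge1/(2C)$ for some $k\in U$, move $k$ to $F$ and return to Step 1. If $\hat y_k\ge1/(2C)$ for some $k\in U$, set $x_k=0$, delete the index $k$, and return to Step 1. Otherwise pass to the next $t$.

**Step 3 (The Final Step):**

Extend $p$ by zeros and return to the saved problem. Let $B$ be the union of its set $F$ and the support of $p$. By evaluating determinants and interpolating, compute the rational functions

$$
x_B(\varepsilon)=-\big((M+D_\varepsilon)_{BB}\big)^{-1}q_B,\qquad x_i(\varepsilon)=0\quad(i\notin B).
$$

If $x(\varepsilon)$ has a finite limit as $\varepsilon\downarrow0$, output its original coordinates. Otherwise declare the BLCP insolvable.

We first record two facts that hold throughout Steps 1 and 2. The current $M$ is integral and row sufficient, and $\Delta(M)\le\Delta$. Hence

$$
n\chi(M)\le C,\qquad\|A\|\le C. \tag{3.1}
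$$

Next, let each row of a matrix $G$ be, up to sign, a unit vector or a row of a fixed principal submatrix of $M$. An extreme ray of the cone $\{\alpha\ge0:\alpha^\top G=0\}$ has at most $n+1$ nonzero entries. By Cramer's rule these can be taken to be integers not exceeding $\Delta$. Farkas's lemma therefore gives a finite set $\mathcal A(G)$ of nonnegative integral vectors with $\|\alpha\|_1\le C$ such that

$$
Gz\le g\text{ is solvable}\iff\alpha^\top g\ge0\text{ for all }\alpha\in\mathcal A(G). \tag{3.2}
$$

**Lemma 3.2 (Transfer).** *Let $(q,d,1)$ and $(\bar q,\bar d,1)$ be any $H$-equivalent vectors with $0<d_i,\bar d_i\le1$. Let $x$ solve $(M+D,q,F)$ and $\bar x$ solve $(M+\bar D,\bar q,F)$. If either solution has norm at most $R+1$, then $\|x-\bar x\|\le2C/K$.*

**Proof.** By symmetry we may suppose $\|\bar x\|\le R+1$. Put

$$
l_i=\lfloor K\bar x_i\rfloor/K,\qquad h_i=\lceil K\bar x_i\rceil/K,\qquad B=F\cup\operatorname{supp}\bar x .
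$$

Consider the following linear system in $z$:

$$
\begin{cases}
l\le z\le h,\\
(Mz)_i+q_i+d_ih_i\ge0&\text{for all }i,\\
(Mz)_i+q_i+d_il_i\le0&\text{for }i\in B.
\end{cases} \tag{3.3}
$$

With $(\bar q,\bar d)$ in place of $(q,d)$, it is satisfied by $\bar x$.

The coefficient matrix of (3.3) involves neither $q$ nor $d$. Each right-hand side, multiplied by $K$, is an integral linear form in $(q,d,1)$ of $1$-norm at most $K(R+2)$. So each condition in (3.2) concerns the sign of an integral form of $1$-norm at most $H$. By equivalence, (3.3) also has a solution $z$ for the data $(q,d)$.

For $i\in B$ choose $s_i\in[l_i,h_i]$ with $(Mz)_i+q_i+d_is_i=0$. For $i\notin B$ we have $l_i=h_i=z_i=0$, and we put $s_i=0$. Since $z_U\ge l_U\ge0$, the vector $z$ solves $(M+D,\ q+D(s-z),\ F)$. As $\|s-z\|\le1/K$, Lemma 2.4 gives $\|x-z\|\le C/K$. Finally, $\|z-\bar x\|\le1/K$. ∎

In the next two lemmas, $(x,y)$ is the solution of the current problem $(A,q,F)$. Since $p_U=0$, the pair $(x-p,y)$ solves $(A,q',F)$.

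**Lemma 3.3.** *If Step 2 is reached, then $U\ne\emptyset$ and $0<\|x-p\|\le C\sigma$, where $\sigma=\max_{k\in U}\max(x_k,y_k)$.*

**Proof.** The test in Step 1 succeeds exactly when $x=p$, and this holds if $U$ is empty. Next,

$$
(M+D')(x-x^\circ)=g,\qquad g=y+(D'-D)x .
$$

Here $g_F=0$, so $g=D'g$, and complementarity gives $\|g\|\le\sigma$. Lemma 2.3 yields $\|x-x^\circ\|\le C\sigma$, which bounds $x-p$ on $F$. On $U$ its entries lie in $[0,\sigma]$. ∎

**Lemma 3.4.** *One of the numbers $t$ listed in Step 2 satisfies $t\le\|x-p\|\le Rt$.*

**Proof.** Put $w=x-p$ and $B=F\cup\operatorname{supp}w$. Then $M_{BB}w_B+q'_B=-D_{BB}w_B$. Let $\tau$ be the least $\theta\ge0$ for which the system

$$
|z_i|\le\theta,\qquad|(M_{BB}z+q'_B)_i|\le d_i\theta\qquad(i\in B) \tag{3.4}
$$

is solvable. Taking $z=w_B$ shows that $\tau\le\|w\|$.

Let $z$ solve (3.4) at $\theta=\tau$, and write $M_{BB}z+q'_B=D_{BB}s$ with $\|s\|\le\tau$. Then

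$$
(M+D)_{BB}(w_B-z)=-D_{BB}(s+z).
$$

Lemma 2.3 gives $\|w\|\le(2C+1)\tau\le3C\tau$. In particular $\tau>0$.

By (3.2), solvability of (3.4) is equivalent to finitely many inequalities

$$
\alpha^\top q'+\theta\sum_{i\in B\cup\{0\}}\beta_id_i\ge0,
$$

where $\alpha$ and $\beta\ge0$ are integral with $1$-norms at most $C$. By minimality, one with $\beta\ne0$ is tight at $\tau$. For this inequality, $\tau=|\alpha^\top q'|/\sum\beta_id_i$.

Choose $i$ in the support of $\beta$ with $d_i$ largest. The denominator lies between $d_i$ and $Cd_i$. By Lemma 3.1, for some $j$,

$$
\frac{\mu_j}{2Cd_i}\le\tau\le\frac{2C\,Q(n,C)\,\mu_j}{d_i}.
$$

Thus $t=\mu_j/(2Cd_i)$ satisfies $t\le\tau\le\|w\|\le3C\tau\le Rt$. ∎

**Theorem 3.1.** *Let $M$ be integral and row sufficient, $D$ nonnegative diagonal, and all finite data rational. The scheme solves the BLCP with matrix $M+D$, or correctly declares it insolvable. It uses $\mathrm{poly}(\langle M\rangle)$ operations and the solutions of $O(n^3)$ $P$-matrix LCPs. Each of these has length $\mathrm{poly}(\langle M\rangle)$ and row handicap at most $\chi(M)+1$.*

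**Proof.** First, every decision in Step 2.2 is correct. The pair $((x-p)/t,\ y/t)$ solves $(A,q'/t,F)$. If $(x-p)/t$ or $\bar x$ has norm at most $R+1$, then Lemma 3.2 and (3.1) give

$$
\|(x-p)/t-\bar x\|\le\frac1{4C^2},\qquad\|y/t-\hat y\|\le\frac1{4C}. \tag{3.5}
$$

So $k$ is moved to $F$ only if $x_k>0$, and is deleted only if $y_k>0$. In either case $x$, restricted to the remaining indices, is the unique solution of the new problem.

Secondly, Step 2 always makes a decision. For the number $t$ of Lemma 3.4 we have $\|(x-p)/t\|\le R$. Hence (3.5) holds and $\|\bar x\|\le R+1$. Lemma 3.3 gives $\sigma/t\ge1/C$, so one of the two tests succeeds. Each decision reduces $|U|$. Step 3 is therefore reached after at most $n$ major steps, each with at most $n(n+1)$ short problems.

Thirdly, Step 3 is correct. Consider the saved problem. Every minor of $[\gamma(M+D_\varepsilon),\gamma q]$ is an integral polynomial in $\varepsilon$ whose coefficients have moduli summing to at most $(2nT)^n$. If it is not identically zero, its lowest term determines its sign on $(0,\varepsilon_0]$. By Cramer's rule, the entries of $x(\varepsilon)$ and of $(M+D_\varepsilon)x(\varepsilon)+q$ have constant signs on this interval. Since $x(\varepsilon_0)=p$, the vector $x(\varepsilon)$ solves $(M+D_\varepsilon,q,F)$ throughout the interval. A finite limit thus solves $(M+D,q,F)$.

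Conversely, suppose that $x'$ solves $(M+D,q,F)$. Then it solves $(M+D_\varepsilon,\ q+D_\varepsilon\delta,\ F)$ with $\delta=-(I-D_\varepsilon^{-1}D)x'$, and $\|\delta\|\le\|x'\|$. By Lemma 2.4 the rational function $x(\varepsilon)$ is bounded on $(0,\varepsilon_0]$, so it has a finite limit.

It remains to count. The constants of Step 0.3 have length $\mathrm{poly}(\langle M\rangle)$. By Lemma 3.1 so has each short problem, and hence so has the LCP obtained from it by eliminating $F$. Lemma 2.2 bounds the row handicap of this LCP. All other work consists of polynomially many shortenings and eliminations. Lengths do not accumulate, because $D$ and $q$ change after Step 0 only by deletion of indices, and $p$ and $q'$ are computed afresh from them. ∎

**Corollary 3.1.** *Rational $P$-matrix LCPs are solvable in polynomial time iff all BLCPs of Theorem 3.1 are solvable in $\mathrm{poly}(\langle M\rangle)$ operations.*

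**Proof.** One direction is Theorem 3.1. For the other, clear denominators and take $D=0$, $a=0$, $b=+\infty$. ∎

**Remark 3.1.** Solvability of LCPs is NP-hard for matrices with nonnegative principal minors [10, §3.4], while solutions of $P$-matrix LCPs can be guessed and checked. So the reduction does not extend to that larger class unless $\mathrm{NP}=\mathrm{coNP}$.

## §4. Solving the Short Problems

The handicap of $M$ may be infinite, so it gives no control over interior point methods on the short problems. We use instead a rational substitute for the exponential smoothing of Chen and Mangasarian [1]. The path is entered by following an auxiliary path backwards, as in [13].

**Lemma 4.1.** *An LCP of length $L$ with a rational $P$-matrix $A$ can be solved deterministically in time $\mathrm{poly}(L,\chi(A))$.*

**Proof.** Suppose first that an integer $\chi\ge\chi(A)$ is known. Let $(x^*,y^*)$ be the solution and $z^*=x^*-y^*$.

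For diagonal $0\le\Lambda\le I$ put $J_\Lambda=A\Lambda+I-\Lambda$. Its determinant is a convex combination of principal minors of $A$, the empty one included. Hence we can compute $W=2^\ell$, with $1\le\ell\le\mathrm{poly}(L)$, that bounds $\|q\|$, $\|A-I\|$ and all $\|J_\Lambda^{-1}\|$ and $\|J_\Lambda^{-1}(A-I)\|$. We also take $W$ so large that every nonzero entry of $z^*$ has modulus at least $1/W$.

*(a) The smoothed map.* For $s\ge0$ put

$$
\psi(s)=\tfrac12(1+s/\ell)^{-\ell},\qquad\omega(s)=-\psi'(s)=\tfrac12(1+s/\ell)^{-\ell-1}.
$$

The function $f(z)=z^++\psi(|z|)$ is continuously differentiable, and $\min(f',1-f')=\omega(|z|)$. Acting coordinatewise, define

$$
\Phi(z)=z+(A-I)f(z)=Az^+-z^-+(A-I)\psi(|z|).
$$

Its Jacobian is $J(z)=J_\Lambda$ with $\Lambda=\operatorname{diag}f'(z_i)$. Using difference quotients of $f$, we can write $\Phi(z')-\Phi(z)=J_{\Lambda'}(z'-z)$ with $0\le\Lambda'\le I$. So $\Phi$ is injective, and its image is both open and closed. Thus $\Phi$ has an inverse $\zeta$ on $\mathbb R^n$, with Lipschitz constant $W$.

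Let $\Omega(z)=\operatorname{diag}\omega(|z_i|)$, so that $\Omega(z)\le2\Lambda(I-\Lambda)$. We have

$$
J_\Lambda^{-1}(A-I)\Lambda(I-\Lambda)=(I-\Lambda)-J_\Lambda^{-1}(I-\Lambda).
$$

Lemma 2.3 with $D=I-\Lambda$ therefore gives

$$
\|J(z)^{-1}(A-I)\Omega(z)\|\le c:=4n\chi. \tag{4.1}
$$

Since $|\omega'|\le2\omega$, changing $z_i$ by at most $\theta\le1/4$ changes $f'(z_i)$ by at most $4\theta\omega(|z_i|)$. Hence, for $z',z''$ within distance $\theta$ of $z$,

$$
\|J(z)^{-1}(\Phi(z')-\Phi(z''))-(z'-z'')\|\le4c\theta\|z'-z''\|. \tag{4.2}
$$

*(b) Rescaling the right-hand side.* Put $\rho=1/(72c)$ and $\eta=\rho/(12(\ell+1)c)$. We claim that for $\beta=1\pm\eta$ and every $r$,

$$
\|\zeta(\beta r)-\beta\zeta(r)\|\le\rho. \tag{4.3}
$$

Let $z=\beta\zeta(r)$ and $s_i=|\zeta(r)_i|$. Then $\Phi(z)-\beta r=(A-I)g$, where $g_i=\psi(\beta s_i)-\beta\psi(s_i)$. The ratio $\beta\psi(s_i)/\psi(\beta s_i)$ lies between $\beta$ and $\beta^{\ell+1}$, so

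$$
|g_i|\le2(\ell+1)\eta\,\psi(|z_i|).
$$

Now $\psi(s)\le2\omega(s)$ for $s\le\ell$, and $\psi(s)\le1/W$ for $s\ge\ell$. By (4.1),

$$
\|J(z)^{-1}(\Phi(z)-\beta r)\|\le2(\ell+1)\eta(2c+1)\le\rho/2 .
$$

Together with (4.2), this shows that $z'\mapsto z'-J(z)^{-1}(\Phi(z')-\beta r)$ is a contraction of the ball of radius $\rho$ about $z$ into itself. Its fixed point is $\zeta(\beta r)$, which proves (4.3).

*(c) Following the path.* We maintain $r$ and a point $z$ with $\|z-\zeta(r)\|\le\rho$. When $r$ is replaced by $\beta r$, the point $\beta z$ is within $3\rho$ of the new root. By (4.2), one Newton step reduces this distance to at most $36c\rho^2=\rho/2$. Rounding to the nearest multiples of $\rho$ restores the invariant.

Start with $z=0$ and $r=\Phi(0)$. Use $\beta=1-\eta$ until $\|r\|\le\rho/(2W)$. Then replace $r$ by $-tq$ with $t=\rho/(2W^2)$. This moves the root by at most $\rho$, so one Newton step and rounding again restore the invariant. Finally use $\beta=1+\eta$ until $t\ge W^2$.

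There are $O(\eta^{-1}\log(W/\rho))$ steps. The iterates lie on a fixed grid, and $1+\|z\|$ grows by a factor of at most $2^{\mathrm{poly}(L)}$ per step. So the time is $\mathrm{poly}(L,\chi)$.

*(d) Recovering the solution.* The map $z\mapsto Az^+-z^-$ sends $tz^*$ to $-tq$, and its differences also have the form $J_{\Lambda'}(z'-z)$. Since $\psi\le1/2$, we get $\|\zeta(-tq)-tz^*\|\le W/2$. Every nonzero entry of $tz^*$ has modulus at least $W$, so the final $z$ has the sign of $z^*$ wherever $z^*$ is nonzero. With $B=\{i:z_i>0\}$, it follows that $x^*_B=-A_{BB}^{-1}q_B$ and that $x^*$ vanishes off $B$.

If $\chi(A)$ is unknown, try $\chi=1,2,4,\dots$ and check each answer. The time estimate in (c) holds for wrong guesses too. ∎

**Theorem 4.1.** *Every BLCP of Theorem 3.1 can be solved, or shown insolvable, deterministically in $\mathrm{poly}(\langle M\rangle,\chi(M))$ operations, and hence in $\mathrm{poly}(n,\Delta(M))$ operations. In particular, the algorithm is strongly polynomial for integral row sufficient $M$ with polynomially bounded minors, for arbitrary rational $D\ge0$, $q$ and box.*

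**Proof.** Solve the LCPs of Theorem 3.1 by Lemma 4.1. Then use $\chi(M)\le\Delta(M)$ and $\langle M\rangle=O(n^2\log(2\Delta(M)))$. ∎

Other solvers can be inserted in the same way.

**Corollary 4.1.** *In Theorem 3.1, suppose that $SM$ has handicap at most $\kappa$ for some positive diagonal $S$. Then $\mathrm{poly}(\langle M\rangle,\kappa)$ operations suffice. If $M$ is positive semi-definite, then $\mathrm{poly}(\langle M\rangle)$ operations suffice.*

**Proof.** The hypothesis says that $\sum_is_i\varphi(x_i(Mx)_i)\ge0$ for all $x$, with $\varphi$ as in (1.1). Since $\varphi$ is increasing, this survives the addition of a nonnegative diagonal. It passes to principal submatrices and Schur complements by extending $x$, as in Lemma 2.2.

In a bordering, the products belonging to the group of $i$ add up to $x_i(Mx)_i$. Give them all the weight $s_i$. The inequality persists because $\varphi$ is subadditive.

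Thus every LCP of Theorem 3.1 has handicap at most $\kappa$ after a positive row scaling. By [6, Theorem 1.5], such an LCP can be solved in time polynomial in its length and $\kappa$, without knowing the scaling. ∎

Wang's general formulation also permits the roles of $x_i$ and $y_i$ to be exchanged. This is a special case of the last result. By a *kilter curve* we mean a nonincreasing polygonal curve in the plane, unbounded at both ends, with horizontal and vertical pieces allowed.

**Corollary 4.2.** *Let $M$ be integral and row sufficient, $q$ rational, and $\Gamma_1,\dots,\Gamma_n$ rational kilter curves with $N$ pieces in all. The problem of finding $x$ with $(x_i,(Mx+q)_i)\in\Gamma_i$ for every $i$ is a BLCP whose matrix is a bordering of $M$, of order $O(N)$, plus a nonnegative diagonal. Hence Theorem 3.1 applies to it, and it can be solved, or shown insolvable, in $\mathrm{poly}(N,\langle M\rangle,\chi(M))$ operations, whatever the slopes and breakpoints. For positive semi-definite $M$, the bound is $\mathrm{poly}(N,\langle M\rangle)$.*

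**Proof.** Choose a vertex of $\Gamma_i$, creating one if necessary, and let $c_i$ be its ordinate. For each nonhorizontal piece $k$, let $h_k\in(0,\infty]$ be its height and $r_k\ge0$ the modulus of its inverse slope. Let $\xi_k$ be the abscissa of its end nearer to the chosen vertex.

Introduce a variable $s_k$ with row $r_ks_k-x_i+\xi_k$. Its box is $[0,h_k]$ if the piece lies below the vertex, and $[-h_k,0]$ if it lies above. For fixed $x_i$, the BLCP conditions on these variables make $c_i-\sum_ks_k$ range exactly over the ordinates of $\Gamma_i$ at $x_i$. Now leave $x_i$ unbounded and give it the row $(Mx+q)_i-c_i+\sum_ks_k$.

The resulting BLCP is equivalent to the given problem and has the stated form. Apply Lemma 2.2, Theorem 4.1 and Corollary 4.1. ∎
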